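\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newenvironment{proof}{\par\noindent\textit{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
 \LARGE \textbf{A SHORT PROOF OF L\"OBBE'S STAR DISCREPANCY BOUND FOR LACUNARY POINT SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. Let $d\geq 2$, let $x_1$ be a uniform random point of $[0,1)^d$, and let $x_n$ be the fractional part of $2^{n-1}x_1$. A theorem of L\"obbe states that, for each $N\geq1$ and $0<\varepsilon<1$, the star discrepancy of $x_1,\ldots,x_N$ is at most $(87-7d^{-1}\log\varepsilon)\sqrt{d\log_2d/N}$ with probability at least $1-\varepsilon$. We give a short self-contained proof, with $26$ in place of $87$. It needs neither bracketing covers nor Bernstein's inequality. Boxes on a coarse dyadic grid are handled by applying L\'evy's reflection inequality once in each coordinate. All other boxes are reached through the binary expansion of their corner, using only a lower tail estimate.
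\end{abstract}

\section{Introduction}

For $y\in[0,1]^d$ write $[0,y)=\prod_{i=1}^d[0,y_i)$, and let $\lambda$ be Lebesgue measure. The \textit{star discrepancy}
\begin{equation*}
 D_N^*(x_1,\ldots,x_N)=\sup_{y\in[0,1]^d}\left|\frac1N\sum_{n=1}^N\ind_{[0,y)}(x_n)-\lambda([0,y))\right|
\end{equation*}
measures how far the points $x_1,\ldots,x_N\in[0,1)^d$ are from being evenly spread. Approximating $y$ from below shows that it suffices to consider $y\in[0,1)^d$, and even rational $y$. The same remark makes all suprema in this paper measurable.

Classical constructions of sequences achieve the order $(\log N)^d/N$ for fixed $d$, which says little unless $N$ is very large in terms of $d$. Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} found that independent uniform points satisfy
\begin{equation}
 \label{eq:hnww}
 D_N^*\leq C\sqrt{d/N}
\end{equation}
with positive probability, where $C$ is an absolute constant. Aistleitner \cite{A11} obtained an explicit $C$, and Aistleitner and Hofer \cite{AH14} obtained one for every prescribed probability below one.

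L\"obbe \cite{L14} showed that nearly the same bound can be had with much less randomness. Only the first point $x_1$ is drawn, uniformly from $[0,1)^d$, and the others are given by
\begin{equation}
 \label{eq:seq}
 x_n=\langle 2^{n-1}x_1\rangle,\qquad n\geq1,
\end{equation}
where $\langle\cdot\rangle$ is the coordinatewise fractional part. His proof follows Aistleitner's method \cite{A11,A13}. It takes Gnewuch's bracketing covers \cite{G08}, rounds them to dyadic grids, and links them into chains that stop at a level depending on $N$ and $d$. Bernstein's inequality is then applied to each link along residue classes of the index $n$. Neum\"uller and Pillichshammer \cite{NP18} prove a digital analogue in the same way. Chains of bracketing covers are also the basis of Suzuki's recent work \cite{S26} on points with bounded independence.

Our proof rests on two observations. First, after symmetrization, the supremum over one coordinate of $y$ is a maximum of partial sums, so L\'evy's inequality removes it at the price of a factor $2$ in probability. Hence all boxes of a dyadic grid together cost only a factor $2^d$. We use this for a grid of mesh about $d^{-2}$. Below that scale it is enough to count all grid points, and so no bracketing covers are needed.

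Second, if a box contains too many points, then its complement contains too few. We therefore exhaust both the box and its complement by thin dyadic shells, and need only exclude that a shell contains too few points. This lower tail is sub-Gaussian however small the shell is. The remaining chaining step is thus a single convergent series along the binary digits of $y$, with no Bernstein term and no cut-off level.

The individual tools are known. From \cite{L14} we keep the idea that the leading digits of the $x_n$ are independent along residue classes. Combining such classes inside an exponential moment goes back to Hoeffding \cite{H63}; see also Janson \cite{J04}. Iterating a maximal inequality over the coordinates is a classical device for multiparameter processes \cite{W69,PP73}, and dyadic decompositions are standard for lacunary sequences \cite{P75}. Everything we use is proved below. Throughout, $\log$ is the natural logarithm.

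\begin{theorem}
 \label{thm:main}
 Let $x_1$ be uniform on $[0,1)^d$ with $d\geq2$, and define $x_n$ by (\ref{eq:seq}). For each integer $N\geq1$ and each $0<\varepsilon<1$, with probability at least $1-\varepsilon$,
 \begin{equation*}
  D_N^*(x_1,\ldots,x_N)\leq 21\sqrt{\frac{\log(4^d/\varepsilon)\,\log_2d}{N}}
  \leq(26-7d^{-1}\log\varepsilon)\sqrt{\frac{d\log_2d}{N}}.
 \end{equation*}
\end{theorem}

This contains \cite[Theorem 1.1]{L14}, which is the last bound with $87$ in place of $26$.

\section{Preliminaries}

\begin{lemma}[L\'evy's inequality, see {\cite[Proposition 2.3]{LT91}}]
 \label{lem:levy}
 Let $a_1,\ldots,a_n$ be vectors in a normed space, let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs, and put $T_p=\sum_{j\leq p}\sigma_ja_j$. Then for $t\geq0$
 \begin{equation*}
  \Prob\Big(\max_{0\leq p\leq n}\|T_p\|>t\Big)\leq2\,\Prob(\|T_n\|>t).
 \end{equation*}
\end{lemma}

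\begin{proof}
 Let $E_p$ be the event that $p$ is the first index with $\|T_p\|>t$. On $E_p$, one of the two vectors $T_p\pm(T_n-T_p)$ has norm greater than $t$. Reversing $\sigma_{p+1},\ldots,\sigma_n$ exchanges these vectors and preserves $E_p$. Hence $\Prob(E_p)\leq2\,\Prob(E_p\cap\{\|T_n\|>t\})$. Now sum over $p$.
\end{proof}

We first treat independent points.

\begin{lemma}
 \label{lem:iid}
 Let $u_1,\ldots,u_n$ be independent and uniform on $[0,1)^d$. For a Borel set $A\subseteq[0,1)^d$ put $W(A)=\sum_{j=1}^n(\lambda(A)-\ind_A(u_j))$. Then for all $s\geq0$
 \begin{align}
  \E\exp\big(sW(A)\big)&\leq\exp\big(s^2n\lambda(A)/2\big),\label{eq:one}\\
  \E\exp\Big(s\sup_y|W([0,y))|\Big)&\leq2^{d+1}\exp(2s^2n).\label{eq:all}
 \end{align}
\end{lemma}

\begin{proof}
 Since $e^{-s}\leq1-s+s^2/2$, we have $\E e^{-s\ind_A(u_j)}\leq\exp((-s+s^2/2)\lambda(A))$. Multiplying over $j$ gives (\ref{eq:one}).

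 For (\ref{eq:all}) we begin with the usual symmetrization (cf.\ \cite[Lemma 6.3]{LT91}). Let $\|\cdot\|$ be the supremum norm on functions of $y\in[0,1]^d$, and put $g_j(y)=\ind_{[0,y)}(u_j)$. Let $(g_j')$ be an independent copy of $(g_j)$, and let $\sigma_j$ be independent uniform signs, independent of both. Jensen's inequality, the symmetry of $g_j'-g_j$, and convexity give, in this order,
 \begin{equation}
  \label{eq:sym}
  \E e^{s\sup_y|W([0,y))|}\leq\E e^{s\|\sum_j(g_j'-g_j)\|}
  =\E e^{s\|\sum_j\sigma_j(g_j'-g_j)\|}\leq\E e^{2s\|\sum_j\sigma_jg_j\|}.
 \end{equation}
 Now fix the points, so that only the signs are random, and for $0\leq i\leq d$ set
 \begin{equation*}
  R_i=\sup_y\Big|\sum_{j=1}^n\sigma_j\prod_{l\leq i}\ind_{[0,y_l)}(u_{j,l})\Big|.
 \end{equation*}
 Thus $R_d=\|\sum_j\sigma_jg_j\|$ and $R_0=|\sum_j\sigma_j|$. Given $i\geq1$, relabel the pairs $(u_j,\sigma_j)$ so that $u_{1,i}\leq\cdots\leq u_{n,i}$. The condition $u_{j,i}<y_i$ then selects an initial segment of the indices. With $a_j(y)=\prod_{l<i}\ind_{[0,y_l)}(u_{j,l})$ we therefore have
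 \begin{equation*}
  R_i\leq\max_{0\leq p\leq n}\Big\|\sum_{j\leq p}\sigma_ja_j\Big\|,\qquad
  R_{i-1}=\Big\|\sum_{j\leq n}\sigma_ja_j\Big\|.
 \end{equation*}
 Lemma \ref{lem:levy} gives $\Prob_\sigma(R_i>t)\leq2\,\Prob_\sigma(R_{i-1}>t)$ for all $t\geq0$. Using this for $i=d,\ldots,1$ and integrating the tails, we get
 \begin{equation*}
  \E_\sigma e^{2sR_d}\leq2^d\,\E_\sigma e^{2sR_0}\leq2^{d+1}(\cosh 2s)^n\leq2^{d+1}e^{2s^2n}.
 \end{equation*}
 This holds for every position of the points, so (\ref{eq:all}) follows from (\ref{eq:sym}).
\end{proof}

Note that (\ref{eq:all}) and Markov's inequality already yield (\ref{eq:hnww}). We now return to the sequence (\ref{eq:seq}) and define the deficit of a Borel set $A\subseteq[0,1)^d$ by
\begin{equation*}
 Z(A)=\sum_{n=1}^N\big(\lambda(A)-\ind_A(x_n)\big).
\end{equation*}
We say that $A$ has \textit{level} $k$ if it is a union of cubes $\prod_{i=1}^d[b_i2^{-k},(b_i+1)2^{-k})$ with integers $b_i$. Let $M_k$ be the maximum of $|Z([0,y))|$ over the boxes $[0,y)$ of level $k$.

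\begin{corollary}
 \label{cor:lac}
 Let $k\geq1$ be an integer, let $t,v>0$, and let $A$ be a set of level $k$ with $\lambda(A)\leq v$. Then
 \begin{equation*}
  \Prob\big(Z(A)>\sqrt{2kvNt}\big)\leq e^{-t}
  \qquad\text{and}\qquad
  \Prob\big(M_k>\sqrt{8kNt}\big)\leq2^{d+1}e^{-t}.
 \end{equation*}
\end{corollary}

\begin{proof}
 The binary digits of the coordinates of $x_1$ are independent fair bits, and the cube of side $2^{-k}$ containing $x_n$ is specified by the digits in positions $n,\ldots,n+k-1$. So these cubes are independent and uniformly distributed as $n$ runs through one class $Q_r=\{1\leq n\leq N:n\equiv r\bmod k\}$.

 Let $(X,K,c)$ be $(Z(A),1,v)$ for the first claim and $(M_k,2^{d+1},4)$ for the second. Define $X_r$ like $X$, but summing only over $n\in Q_r$. Then $X\leq X_1+\cdots+X_k$, and $X_r$ has the same law as it would have for $|Q_r|$ independent uniform points. By H\"older's inequality and Lemma \ref{lem:iid}, for $s\geq0$,
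 \begin{equation*}
  \E e^{sX}\leq\prod_{r=1}^k\big(\E e^{ksX_r}\big)^{1/k}
  \leq\prod_{r=1}^k\big(Ke^{k^2s^2c|Q_r|/2}\big)^{1/k}=Ke^{ks^2cN/2}.
 \end{equation*}
 Markov's inequality with $s=\sqrt{2t/(kcN)}$ gives $\Prob(X>\sqrt{2kcNt})\leq Ke^{-t}$.
\end{proof}

\section{Proof of main theorem}

For $y\in[0,1)^d$ and $k\geq0$ consider the boxes
\begin{equation*}
 L_k=\prod_{i=1}^d\big[0,2^{-k}\lfloor2^ky_i\rfloor\big),\qquad
 U_k=\prod_{i=1}^d\big[0,2^{-k}(\lfloor2^ky_i\rfloor+1)\big).
\end{equation*}
The $L_k$ increase to $[0,y)$, and the $U_k$ decrease to the closed box $[0,y]$. For $k\geq1$ let $S_k$ be the family of all shells $L_k\setminus L_{k-1}$ and $U_{k-1}\setminus U_k$ that arise as $y$ varies. These sets have level $k$ and depend only on the first $k$ binary digits of the $y_i$. From step $k-1$ to step $k$, each side of either box changes by at most $2^{-k}$. Hence
\begin{equation}
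 \label{eq:shells}
 |S_k|\leq2\cdot2^{kd},\qquad\lambda(A)\leq d2^{-k}\quad\text{for }A\in S_k.
\end{equation}

Put $m=\lceil2\log_2d\rceil$, so that $2\leq m\leq3\log_2d$. The set function $Z$ is a finite signed measure. Moreover, $[0,y]$ has the same volume as $[0,y)$ and contains at least as many points. Therefore
\begin{align*}
 Z([0,y))&=Z(L_m)+\sum_{k>m}Z(L_k\setminus L_{k-1}),\\
 -Z([0,y))\leq-Z([0,y])&=-Z(U_m)+\sum_{k>m}Z(U_{k-1}\setminus U_k).
\end{align*}
The shells enter both lines with a plus sign, and so
\begin{equation}
 \label{eq:series}
 ND_N^*(x_1,\ldots,x_N)\leq M_m+\sum_{k>m}\max_{A\in S_k}Z(A).
\end{equation}

Let $\tau=\log(4^d/\varepsilon)$. We apply Corollary \ref{cor:lac} to $M_m$ with $t=\tau$, and to each $A\in S_k$ with $v=d2^{-k}$ and $t=k\tau$. By (\ref{eq:shells}), the inequalities
\begin{equation}
 \label{eq:good}
 M_m\leq\sqrt{8mN\tau},\qquad Z(A)\leq k2^{-k/2}\sqrt{2dN\tau}\quad(k>m,\ A\in S_k)
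\end{equation}
all hold outside an event of probability at most
\begin{equation*}
 2^{d+1}e^{-\tau}+\sum_{k>m}2\cdot2^{kd}e^{-k\tau}
 \leq\frac{\varepsilon}{2}+2\varepsilon\sum_{k\geq3}4^{-k}<\varepsilon.
\end{equation*}

It remains to add up. The sequence $\sqrt2\,k2^{-k/4}$ takes its largest value $3$ at $k=6$, and $2^{-m/4}\leq d^{-1/2}$. Thus
\begin{equation*}
 \sqrt{2d}\sum_{k>m}k2^{-k/2}\leq3\sqrt d\sum_{k>m}2^{-k/4}\leq\frac{3}{2^{1/4}-1}<16.
\end{equation*}
Inserting (\ref{eq:good}) into (\ref{eq:series}), we find that with probability at least $1-\varepsilon$
\begin{equation*}
 D_N^*(x_1,\ldots,x_N)\leq\big(\sqrt{24\log_2d}+16\big)\sqrt{\frac{\tau}{N}}
 \leq21\sqrt{\frac{\tau\log_2d}{N}}.
\end{equation*}
This is the first inequality of Theorem \ref{thm:main}. The second follows from the inequality of arithmetic and geometric means together with $7\log4<10$:
\begin{equation*}
 21\sqrt{\tau/d}\leq16+7\tau/d\leq26-7d^{-1}\log\varepsilon.
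\end{equation*}
The proof is complete.\hfill$\square$

\end{document}
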